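# The narrowest simultaneous confidence bands for sparse longitudinal data under unknown within-subject dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the varying coefficient model in which covariates and errors are assumed orthogonal only at equal times. Each subject is seen a bounded number of times, at i.i.d. noninformative time points. Available simultaneous confidence bands (SCBs) for this model ignore within-subject dependence, and we determine how much any method can gain from it. Under moment conditions and weak Hölder continuity of the finite-dimensional distributions, we find the exact asymptotic width of the narrowest SCB over a given Hölder class of coefficients. Optimality is in the local minimax sense, over weak neighborhoods of the law of the covariates and errors. The width is governed by a variance that depends on the whole joint law of a subject's visits. For two visits it is given by an operator harmonic mean. One band, which uses no model for the dependence, attains this width up to any prescribed factor greater than one. The underlying estimator also has a Gumbel limit for its maximum deviation. With repeated visits, working independence is efficient only when the regression scores are uncorrelated within subjects, and the gain over covariance-based weighting can be arbitrarily large. For noise-free scores with Brownian or smoother increments, two visits already give a band of smaller order than the classical minimax rate.

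*Keywords:* control variates; efficiency bound; maximum deviation; simultaneous confidence band; sparse longitudinal data; working independence

## 1. Introduction

In many cohort studies each participant is examined only a few times, at ages that differ between participants. A standard description of such data is the varying coefficient model [13]

$$Y(t)=X(t)^T\beta(t)+\varepsilon(t),\qquad \mathsf E\{X(t)\varepsilon(t)\}=0,\qquad 0\le t\le1. \tag{1.1}$$

Whether an effect, say $\beta_1$, is constant or changes sign is a question about the whole curve. It is answered by a simultaneous confidence band (SCB), a pair of random functions that enclose $\beta_1$ on an interval with prescribed probability. What a study can detect depends on the width of the band.

Cao, Liu and Zhou [6] constructed smooth SCBs with asymptotically exact coverage in (1.1). They allow $X$ and $\varepsilon$ to be non-Gaussian, non-stationary and dependent on each other. Their width is proportional to the standard deviation $\sigma(t)$ of the score

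$$Z_t=e_1^T\Sigma(t)^{-1}X(t)\varepsilon(t),\qquad \Sigma(t)=\mathsf E\{X(t)X(t)^T\}.$$

The dependence among a subject's visits does not enter. This makes the band easy to use, but it leaves open whether the dependence is irrelevant to the problem or only to the estimator. How narrow can a valid band be?

The pointwise version of this question has a long history. Lin and Carroll [17] found that working independence is best among conventional kernel estimating equations. Wang [25] then obtained a smaller variance from the within-subject covariance, and smoothing splines behave similarly [18]. These results compare estimators within particular families and use only second moments. Moreover, covariance weighting is generally biased under (1.1), because the error at one visit may be correlated with the covariates at another [22]. To our knowledge, no efficiency bound over all procedures is known for (1.1).

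In this paper we find the bound and attain it. We assume a bounded number of visits at i.i.d. noninformative times with density $f$, moment conditions, and weak Hölder continuity of the finite-dimensional distributions. Let $\beta_1$ lie in a Hölder class with known exponent $s$ and radius $L$. With $n$ subjects and $N$ expected visits in total, the local minimax half-width is

$$a_sL^{1/(2s+1)}\left\{\frac{2\sigma_*^2(t)\log n}{(2s+1)Nf(t)}\right\}^{s/(2s+1)}. \tag{1.2}$$

Here $a_s$ is the constant of Korostelev [15] and Donoho [11] for independent data. The new quantity is $\sigma_*^2(t)$, defined in (2.4). Theorem 1 gives an estimator with this variance and a Gumbel limit for its maximum deviation. Theorem 2 shows that no band improves on (1.2), even in an arbitrarily small weak neighborhood of a given law. Theorem 3 gives a band that is valid over the whole class and attains (1.2) at every law, up to any prescribed factor greater than one. Proposition 1 evaluates the bound. For example, in the one-covariate simulation design of [6], $\sigma^2(t)=3$ while $\sigma_*^2(t)=0$.

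The estimator subtracts from the score all terms whose mean is zero because of the sampling design. This is a local version of the augmentation principle of Robins, Rotnitzky and Zhao [24]; related projections appear in [2, 23]. The main difficulty is the lower bound. The projected score defines a consistent perturbation of the finite-dimensional distributions up to a fixed order, but such a family need not come from any stochastic process. We represent it by a signed mixture of processes and absorb the negative part in a small subpopulation. The representation is related to the signed de Finetti theorem [14] and to signed hidden-variable models [1].

Among other related work, SCBs for a sparsely observed mean were obtained in [20, 26]. Inference from sparse to dense designs is developed in [4, 7], and bands for asynchronous covariates in [19]. Optimal rates for the mean are given in [5, 21], and efficiency for constant coefficients is treated in [8]. Sharp location-dependent widths for independent data appear in [12].

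Section 2 presents the bound, the estimator and the first two theorems. Section 3 chooses the kernel and bandwidth so that the bound is attained. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Theory and methods

To allow measurement error, we describe a subject by a random, jointly measurable family $Q=(Q_t)$ of probability measures on $\mathbb R^{p+1}$. Given $Q$ and the visit times $t_1,\dots,t_M$, the *marks* $W_j=(X_j,\varepsilon_j)$ are independent with laws $Q_{t_j}$, and $Y_j=X_j^T\beta(t_j)+\varepsilon_j$. A process observed without noise is the case $Q_t=\delta_{W(t)}$. We observe $(t_{ij},X_{ij},Y_{ij})$, $j\le M_i$, for $n$ i.i.d. subjects, and put $N=n\mathsf EM$. The target is $\beta_1$ on a compact interval $I\subset(0,1)$.

Let $P$ be the law of $Q$, and let $P_{\mathbf t}=\mathsf E(Q_{t_1}\otimes\dots\otimes Q_{t_m})$ for $\mathbf t\in[0,1]^m$. Write $\|\cdot\|_{BL}$ for the dual bounded Lipschitz norm and $\|\cdot\|$ for the $L^2$ norm. Fix $s,L,\Lambda>0$, $q>4+2/s$ and $0<\varrho\le\min(s,1)$. With $d=\lceil s\rceil-1$, let

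$$[g]_s=\sup_{t\ne t'}|g^{(d)}(t)-g^{(d)}(t')|/|t-t'|^{s-d}.$$

We use the following assumptions.

- **(A1)** $M$ takes values in $\{1,\dots,m\}$ and $\mathsf P(M=m)>0$. The visit times are i.i.d. with a positive Lipschitz density $f$ on $[0,1]$. The times, $M$ and $Q$ are independent.
- **(A2)** For a visit at any time $t$, we have $\mathsf EX\varepsilon=0$ and $\mathsf E|W|^q\le\Lambda$. The eigenvalues of $\Sigma(t)$ and of $\mathsf E\varepsilon^2XX^T$ are at least $1/\Lambda$.
- **(A3)** $\|P_{\mathbf t}-P_{\mathbf t'}\|_{BL}\le|\mathbf t-\mathbf t'|^\varrho\log n$ for all $\mathbf t,\mathbf t'$.
- **(A4)** $[\beta_1]_s\le L$ and $\sup|\beta|+[\beta]_s\le\Lambda$.

The design in (A1) is fixed throughout. Let $\mathcal P_n$ be the set of laws satisfying (A2) and (A3), and let $\mathcal B$ be the set of coefficients satisfying (A4). We call $P$ *regular* if $P\in\mathcal P_n$ for all large $n$. The factor $\log n$ in (A3) lets every finite Hölder constant be included eventually. The condition permits jumps, visit-level noise, time-invariant covariates and feedback from responses to covariates.

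**The bound.** Consider a subject as seen from one of its visits, made at time $t$. Its *record* is

$$\omega=(X_0,Y_0,\kappa,O_1,\dots,O_\kappa),\qquad O_j=(S_j,X_j,Y_j).$$

Here $(X_0,Y_0)$ is measured at $t$, the number $\kappa$ of other visits has the law $\mathsf P(\kappa=k)=(k+1)\mathsf P(M=k+1)/\mathsf EM$, and their times $S_j$ are i.i.d. with density $f$. Let $\mathsf E_t$ denote expectation for this record, and let $\omega_{ij}$ be the record of visit $(i,j)$. By exchangeability, for $\Phi$ symmetric in the other visits,

$$\mathsf E\sum_{i,j}\Phi(t_{ij},\omega_{ij})=N\int\mathsf E_t\Phi(t,\omega)f(t)\,dt. \tag{2.1}$$

For bounded Lipschitz $\varphi,\psi$ and $0\le r<m$, consider

$$\varphi(\kappa,O_1,\dots,O_\kappa)-\mathsf E\varphi, \tag{2.2}$$

$$1\{\kappa\ge r\}\,\varphi(X_0,Y_0,O_1,\dots,O_r)\,\{\psi(\kappa,S_{r+1},\dots,S_\kappa)-\mathsf E(\psi\mid\kappa\ge r)\}, \tag{2.3}$$

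each averaged over the permutations of $O_1,\dots,O_\kappa$. The centering constants do not depend on $t$. By (A1), both expressions have $\mathsf E_t$-mean zero for every $t$, $\beta$ and $P$. Terms of type (2.2) predict the score from the other visits. Terms of type (2.3) use the fact that the law of some visits does not depend on whether or when the remaining ones occur.

Let $\mathcal A$ be the linear span of these *control variates*. Let $Z_t=e_1^T\Sigma(t)^{-1}X_0\varepsilon_0$ and $\sigma^2(t)=\mathsf E_tZ_t^2$, and define

$$\sigma_*^2(t)=\inf_{U\in\mathcal A}\mathsf E_t(Z_t-U)^2. \tag{2.4}$$

The $L^2$ closure $\bar{\mathcal A}$ contains (2.2) and (2.3) for all square integrable $\varphi$ and bounded measurable $\psi$. In particular, $\sigma_*$ does not depend on $\beta$.

**The estimator.** We need a kernel and a bandwidth.

- **(A5)** $K$ is Lipschitz on $\mathbb R$, vanishes off $[-A,A]$, and satisfies $\int x^jK(x)\,dx=1\{j=0\}$ for $0\le j\le d$. Also $h\ge n^{-\delta_1}$ for some $\delta_1<1-4/q$, and $nh^{2s+1}$ is bounded by a power of $\log n$.

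Choose Lipschitz functions $H_0=K,H_1,\dots,H_d$, vanishing off $[-A,A]$, with $\int x^jH_l=1\{j=l\}$ for $0\le j,l\le d$. Put $x_{ij}=(t_{ij}-t)/h$ and $K_{ij}=K(x_{ij})$. Let $\tilde\beta(t)=b_0$, where

$$\sum_{i,j}H_l(x_{ij})X_{ij}\Big\{Y_{ij}-X_{ij}^T\sum_{k=0}^db_kx_{ij}^k\Big\}=0,\qquad l=0,\dots,d. \tag{2.5}$$

For $d=1$, an even $K\ge0$ and $H_1\propto xK(x)$, this is the local linear estimator of [6]. The estimated scores are

$$\hat Z_{ij}=e_1^T\hat\Sigma(t)^{-1}X_{ij}\{Y_{ij}-X_{ij}^T\tilde\beta(t)\},\qquad \hat\Sigma(t)=\frac{\sum K_{ij}X_{ij}X_{ij}^T}{\sum K_{ij}}.$$

Let $\varphi$ and $\psi$ run through the sines and cosines with rational frequencies, multiplied by indicators of the value of $\kappa$ where $\kappa$ is an argument. Scale each to have supremum and Lipschitz constant at most one. This gives a sequence $U_1,U_2,\dots$ whose span is dense in $\bar{\mathcal A}$ under every law. Put $\mathbf U=(U_1,\dots,U_J)^T$ with $J=\lceil\log n\rceil$. Let $\hat{\mathbf U}_{ij}$ be $\mathbf U(\omega_{ij})$ with the centering constants replaced by the corresponding averages over all records. Define

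$$\hat\gamma(t)=\arg\min_\gamma\sum_{i,j}K_{ij}^2\big\{(\hat Z_{ij}-\gamma^T\hat{\mathbf U}_{ij})^2+|\gamma|^2/\log n\big\},$$

$$\hat\beta_1(t)=\tilde\beta_1(t)-\frac{\sum K_{ij}\hat\gamma^T\hat{\mathbf U}_{ij}}{\sum K_{ij}},\qquad \widehat{\mathrm{se}}^2(t)=\frac{\sum K_{ij}^2(\hat Z_{ij}-\hat\gamma^T\hat{\mathbf U}_{ij})^2}{(\sum K_{ij})^2}. \tag{2.6}$$

Thus the only additional computation is a local ridge regression. Finally, put

$$\beta_{1,h}(t)=\int K(x)\beta_1(t+hx)\,dx,\qquad \Delta_n=\sup_{t\in I}\frac{|\hat\beta_1(t)-\beta_{1,h}(t)|}{\widehat{\mathrm{se}}(t)}.$$

**Theorem 1.** *Assume (A1) and (A5). Let $l_n=\{2\log(|I|/h)\}^{1/2}$ and $c_n=l_n+l_n^{-1}\log\{\|K'\|/(2\pi\|K\|)\}$. For every $z$, uniformly over $\mathcal B\times\mathcal P_n$,*

$$\mathsf P\{l_n(\Delta_n-c_n)\le z\}\to\exp(-2e^{-z}).$$

*For every $\beta\in\mathcal B$, regular $P$ and $t\in I$, we have $Nh\,\widehat{\mathrm{se}}^2(t)\to\|K\|^2\sigma_*^2(t)/f(t)$ in probability.*

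The theorem does not require $\sigma_*>0$. If $nh^{2s+1}$ tends to zero at a polynomial rate, the bias is negligible by (A.1) and (A.3) below. The band

$$\hat\beta_1(t)\pm(c_n+z_\alpha/l_n)\,\widehat{\mathrm{se}}(t),\qquad \exp(-2e^{-z_\alpha})=1-\alpha,$$

then has asymptotic coverage exactly $1-\alpha$. With the same kernel and bandwidth, the ratio of its width to that of [6] tends to $\sigma_*(t)/\sigma(t)$.

We next show that nothing more can be gained. Let $r_n=(\log n/N)^{s/(2s+1)}$ and

$$a_s=\sup\{g(0):g:\mathbb R\to\mathbb R,\ [g]_s\le1,\ \|g\|\le1\}.$$

For a regular law $P_0$, define $w_*(t)$ so that $r_nw_*(t)$ equals (1.2) under $P_0$, and let

$$\mathcal N_n(P_0,\eta)=\Big\{P\in\mathcal P_n:\sup_{\mathbf t}\|P_{\mathbf t}-P_{0,\mathbf t}\|_{BL}\le\eta\Big\}.$$

**Theorem 2.** *Assume (A1). Let $P_0$ be regular, with marks having bounded moments of order $2q$. Let $w>0$ be continuous on $I$, with $w(t_0)<w_*(t_0)$ for some $t_0\in I$. Suppose that $\Lambda$ is large enough in terms of $P_0$, $t_0$, $L$ and the design. Then, for every $\eta>0$ and every sequence of bands $[\underline B,\overline B]$,*

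$$\inf_{\beta\in\mathcal B,\ P\in\mathcal N_n(P_0,\eta)}\mathsf P\big(\underline B\le\beta_1\le\overline B\text{ and }\overline B-\underline B\le2r_nw\text{ on }I\big)\to0.$$

The bands in Theorem 2 may depend on $P_0$. If $P_{0,\mathbf t}$ is continuous in total variation wherever the coordinates of $\mathbf t$ are distinct, the proof gives more. The neighborhood can then be restricted further by requiring the law of the record to be within $\eta$ in total variation of its law under $(0,P_0)$, uniformly in $t$.

## 3. Practical implementation

Attaining (1.2) requires balancing the bias against a standard error that is unknown and varies with $t$. The bias is at most $b_KLh^s$, where

$$b_K=\sup\Big\{\Big|\int Kg-g(0)\Big|:[g]_s\le1\text{ on }[-A,A]\Big\}.$$

Given $\zeta>0$, Lemma 2 supplies a kernel satisfying (A5), depending only on $s$ and $\zeta$, with

$$b_K+\|K\|\le(1+\zeta)a_s. \tag{3.1}$$

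Let $h_n=(\log n/n)^{1/(2s+1)}$. Let $\mathcal H$ consist of the numbers $h_n(1+1/\log n)^j$, $j\in\mathbb Z$, that lie in $[h_n/\log n,h_n\log n]$. For each $h\in\mathcal H$, compute (2.6) and form the interval

$$\hat\beta_1(t)\pm\big[b_KLh^s+\{2\log(1/h)+6\log\log n\}^{1/2}\,\widehat{\mathrm{se}}(t)\big]. \tag{3.2}$$

At each $t$, report the shortest of these intervals. Denote its half-width by $\hat w(t)$.

**Theorem 3.** *Assume (A1) and let $K$ be as in (3.1).*

*(i) The reported band covers $\beta_1$ on $I$ with probability tending to one, uniformly over $\mathcal B\times\mathcal P_n$.*

*(ii) For every regular $P_0$ and every continuous $w$ with $w>w_*$ on $I$, there is $\eta>0$ such that*

$$\inf_{\beta\in\mathcal B,\ P\in\mathcal N_n(P_0,\eta)}\mathsf P\{\hat w\le(1+\zeta)r_nw\text{ on }I\}\to1.$$

The procedure does not use $P_0$ or $w$. Hence not knowing the dependence costs nothing to first order. If $\sigma_*=0$ on $I$, taking $w$ to be a small constant gives $\sup_I\hat w=o_{\mathsf P}(r_n)$.

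## 4. Examples

Let $\mathcal C(t,t')$ be the covariance of the scores at two distinct visits of one subject, made at times $t$ and $t'$. The visit-level variance is

$$\tau^2(t)=\mathsf E_t\operatorname{Var}(Z_t\mid Q)=\sigma^2(t)-\mathcal C(t,t).$$

The error in predicting the score from the other visits, given their times, is

$$V=\mathsf E_t\big[\{Z_t-\mathsf E_t(Z_t\mid\kappa,O_1,\dots,O_\kappa)\}^2\mid\kappa,S_1,\dots,S_\kappa\big].$$

**Proposition 1.** *Assume (A1) with $m\ge2$, and let $P$ be regular.*

*(i) We have $\tau^2(t)\le\sigma_*^2(t)\le1/\mathsf E(1/V)\le\sigma^2(t)$. If $M\equiv m$, then $\sigma_*^2(t)\to\tau^2(t)$ as $m\to\infty$ with $P$ fixed.*

*(ii) We have $\sigma_*(t)=\sigma(t)$ if and only if $\mathcal C(t,t')=0$ for all $t'$.*

*(iii) If the scores at visits made at $t$ and $t'$ have mean squared difference $O(|t-t'|)$, then $\sigma_*(t)=0$.*

*(iv) Let $M\equiv2$. For marks $W_0,W_1$ at times $t,v$, let $T_v\varphi=\mathsf E[\mathsf E\{\varphi(W_0)\mid W_1\}\mid W_0]$, an operator on $L^2(W_0)$. Then*

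$$\sigma_*^2(t)=\lim_{\lambda\downarrow0}\Big\langle Z_t,\Big\{\int(1+\lambda-T_v)^{-1}f(v)\,dv\Big\}^{-1}Z_t\Big\rangle.$$

*(v) Let $X$ be time-invariant, and let the errors be centered and independent of $X$. Let $\Gamma$ be the covariance matrix of $(\varepsilon_0,\dots,\varepsilon_\kappa)$ given the times, and assume its eigenvalues are bounded away from zero. Then*

$$\sigma_*^2(t)\le(\Sigma^{-1})_{11}\big/\mathsf E(\Gamma^{-1})_{00}, \tag{4.1}$$

*with equality for Gaussian errors.*

For $X\equiv1$, the right side of (4.1) is the variance obtained by Wang [25]. It is therefore the efficiency bound at Gaussian laws.

At other laws it can be far from the bound. Take $X\equiv1$, $M\equiv2$, uniform times, and

$$\varepsilon_j=3\xi+|t_j-t_0|^{1/4}\xi'+\tau\xi_j,\qquad 0<\tau\le1,$$

where $\xi,\xi',\xi_j$ are independent random signs. The sign of either error reveals $\xi$, so $\sigma_*^2(t_0)=\tau^2$ by (i). Linear prediction from time $v$ has mean squared error at least $0.9|v-t_0|^{1/2}$. Hence the right side of (4.1) exceeds $0.3$, however small $\tau$ is.

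In the one-covariate simulation of [6], $X$ is a centered Gaussian process with variance $e^t$ and correlation $e^{-|t-t'|/4}$, and $\varepsilon(t)=\xi X(t)$ with $\xi$ an independent standard normal variable. The score for the slope is $Z_t=\xi e^{-t}X(t)^2$. It has variance $3$, and $\mathsf E(Z_t-Z_{t'})^2\le2|t-t'|$. By (iii), the width of the band from Theorem 1 is asymptotically negligible relative to that of the working independence band.

## 5. Concluding remarks

For optimal simultaneous inference under our assumptions, a sparse longitudinal sample acts like $N$ independent observations with noise variance $\sigma_*^2(t)$. Random visit times make the gain available without any exogeneity beyond (1.1).

The results have several limits. The number of visits is bounded, whereas [6] lets it grow slowly. Theorem 3 takes $s$ and $L$ as given. The neighborhoods in Theorem 2 contain laws with visit-level noise and time-varying covariates, so additional structural knowledge may permit narrower bands. When $\sigma_*=0$, we do not determine the exact order of the width. Finally, no rate is claimed for the approach to $\sigma_*$, and finite-sample gains will depend on which control variates are listed first.

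## Appendix: Proofs of theorems

The letters $c,C$ denote positive constants and $\ell$ denotes a power of $\log n$. All three may change between occurrences. "With high probability" means with probability at least $1-n^{-c}$ for large $n$. In Lemma 1 and Section A.1, all bounds are uniform over $\mathcal B\times\mathcal P_n$ and $t\in I$. Note that (A5) implies $h\le n^{-c}$ and $h^s\le\ell(nh)^{-1/2}$.

**Lemma 1.** *Let $\Phi$ be a product of $e\le4$ coordinates of $W_0$ and at most two coordinates of $\mathbf U$. Let $\Phi_{ij}$ be its value at visit $(i,j)$.*

*(a) $|\mathsf E_t\Phi-\mathsf E_{t'}\Phi|\le\ell|t-t'|^c$ for $t,t'\in[0,1]$.*

*(b) Let $H(t,v)$ be bounded and zero for $|v-t|>Ah$, with $|H(t,v)-H(t',v)|\le n^C|t-t'|^c$. With high probability, for all $t\in I$ and all such $\Phi$,*

$$\Big|\frac1{Nh}\sum_{i,j}H(t,t_{ij})\Phi_{ij}-\frac1h\int H(t,v)\,\mathsf E_v\Phi\,f(v)\,dv\Big|\le\begin{cases}\ell(nh)^{-1/2},&e\le2,\\ n^{-c},&e\le4.\end{cases}$$

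**Proof.** (a) Multiply $\Phi$ by a Lipschitz cutoff in $W_0$ at level $R\ge1$. This changes the expectations by $O(R^{4-q})$. Given $\kappa$ and the other times, the product has bounded Lipschitz norm $O(R^4)$ in the marks. Replacing $\beta(t)$ by $\beta(t')$ in $Y_0$ changes it by $O(R^5|t-t'|^\varrho)$. Apply (A3) and take $R=|t-t'|^{-\varrho/10}$.

(b) Fix $x$ with $1/q<x<(1-\delta_1)/4$, so that $n^{4x}\le n^{-c}nh$. With high probability all marks are bounded by $n^x$. Truncating $W_0$ at this level changes $\mathsf E_v\Phi$ by $O(n^{2x-1})$ if $e\le2$, and by $O(n^{-c})$ if $e\le4$.

A subject's truncated contribution to the sum is $O(n^{2x})$ with variance $O(h)$ if $e\le2$. It is $O(n^{4x})$ with variance $O(hn^{4x})$ if $e\le4$. Identity (2.1), Bernstein's inequality and a union bound give the claim on any grid of polynomial size. The continuity of $H$ extends it to $I$. □

### A.1. Proof of Theorem 1

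*Step 1: the population ridge problem.* Let $\gamma_n(t)$ minimize $\mathsf E_t(Z_t-\gamma^T\mathbf U)^2+|\gamma|^2/\log n$, and put $\sigma_n^2(t)=\mathsf E_t(Z_t-\gamma_n^T\mathbf U)^2$. Comparison with $\gamma=0$ gives $|\gamma_n|\le\ell$. Comparison with fixed finitely supported $\gamma$, together with $\sigma_n\ge\sigma_*$, gives $\sigma_n(t)\to\sigma_*(t)$ for each fixed $(t,\beta,P)$.

The ridge fit is obtained by applying a positive self-adjoint operator to $Z_t$. Since $|\mathbf U|^2\le4J$, its norm is at most $4J/(4J+1/\log n)$. By (A2), therefore,

$$\sigma_n(t)\ge\sigma(t)/(1+4J\log n)\ge1/\ell. \tag{A.1}$$

The regularized Gram matrix has inverse of norm at most $\log n$. Hence Lemma 1(a) shows that $\Sigma$, $\gamma_n$ and $\sigma_n$ have increments bounded by $\ell|t-t'|^c$.

*Step 2: linearization.* The statements in this step hold with high probability. By Lemma 1, the matrix of the system (2.5), divided by $Nh$, is $f(t)\,\mathrm{Id}_{d+1}\otimes\Sigma(t)+O(n^{-c})$. Let $p_t$ be the Taylor polynomial of $\beta$ of degree $d$ at $t$, and write

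$$Y_{ij}=X_{ij}^Tp_t(t_{ij})+X_{ij}^T(\beta-p_t)(t_{ij})+\varepsilon_{ij}.$$

The system reproduces the first term exactly. For the second, apply Lemma 1 to the coordinates of $H(t,v)=h^{-s}H_l\{(v-t)/h\}(\beta-p_t)(v)$. For the third, apply Lemma 1(b) and use $\mathsf E_vX_0\varepsilon_0=0$. We obtain $|\tilde\beta-\beta|\le n^{-c}$ and

$$\tilde\beta_1(t)-\beta_{1,h}(t)=\frac{\sum K_{ij}Z_{ij}(t)}{Nhf(t)}+O\{n^{-c}(nh)^{-1/2}\}, \tag{A.2}$$

where $Z_{ij}(t)=e_1^T\Sigma(t)^{-1}X_{ij}\varepsilon_{ij}$. Also $|\hat Z_{ij}-Z_{ij}(t)|\le n^{-c}|W_{ij}|^2$ whenever $K_{ij}\ne0$.

Hoeffding's inequality, applied to the centering constants, gives $\max_{i,j}|\hat{\mathbf U}_{ij}-\mathbf U(\omega_{ij})|\le\ell n^{-1/2}$. This is $O\{n^{-c}(nh)^{-1/2}\}$. By Lemma 1, the $K^2$-weighted second moments of $(\hat Z,\hat{\mathbf U})$ are then within $n^{-c}$ of the $\mathsf E_t$-moments of $(Z_t,\mathbf U)$. Consequently $|\hat\gamma-\gamma_n|\le n^{-c}$ and, by (A.1),

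$$\widehat{\mathrm{se}}(t)=\{1+O(n^{-c})\}\,\mathrm{se}_n(t),\qquad \mathrm{se}_n^2(t)=\frac{\|K\|^2\sigma_n^2(t)}{Nhf(t)}. \tag{A.3}$$

With Step 1, this proves the second assertion of the theorem.

Since $\mathsf E_v\mathbf U=0$ for every $v$, Lemma 1(b) gives $|\sum K_{ij}\mathbf U(\omega_{ij})|\le\ell(nh)^{1/2}$. Combining this with (A.2),

$$\frac{\hat\beta_1(t)-\beta_{1,h}(t)}{\mathrm{se}_n(t)}=G_n(t)+O(n^{-c}),\qquad G_n(t)=\frac{\sum K_{ij}\{Z_{ij}(t)-\gamma_n(t)^T\mathbf U(\omega_{ij})\}}{\|K\|\sigma_n(t)\{Nhf(t)\}^{1/2}}.$$

*Step 3: Gaussian approximation.* The process $G_n$ is a sum of centered i.i.d. subject contributions. Pairs of distinct visits contribute $O(\ell h)$ to its covariance, because two visit times must then lie in windows of length $O(h)$. Evaluating the remaining terms by (2.1), Lemma 1(a) and Step 1 gives

$$\operatorname{Cov}\{G_n(t),G_n(t')\}=\rho\{(t-t')/h\}+O(n^{-c}),\qquad \rho(y)=\|K\|^{-2}\int K(v)K(v+y)\,dv.$$

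Let $G$ be a continuous centered stationary Gaussian process with covariance $\rho$. We use two published results.

- For $n$ i.i.d. centered vectors in $\mathbb R^D$, with coordinates bounded by $B$ and variances in $[1/2,2]$, the normalized sum and its Gaussian counterpart give each rectangle probabilities within $C\{B^2\log^7(Dn)/n\}^{1/6}$ of each other [10, Proposition 2.1].
- If two centered Gaussian vectors in $\mathbb R^D$ have covariances within $a$ entrywise, and one has unit variances, the distribution functions of their maxima differ by at most $Ca^{1/3}\{1\vee\log(D/a)\}^{2/3}$ [9, Lemma 3.1].

Truncate the scores as in Lemma 1 and recenter. With high probability this changes $G_n$ by $O(n^{-c})$, and it changes the covariance by $O(n^{-c})$. Apply both results to $(G_n,-G_n)$ on a grid of polynomial size, with $B=\ell n^{2x}h^{-1/2}$. Both errors are $O(n^{-c})$.

For a fine enough grid, the grid maxima are within $n^{-c}$ of the suprema with high probability. For $G_n$ this follows from Step 1 and the bound on the marks. For $G$ it follows from $\mathsf E\{G(y)-G(y')\}^2\le C|y-y'|^2$. Thus, with $G^*=\sup_{[0,|I|/h]}|G|$ and uniformly in $0\le z\le\log n$,

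$$\mathsf P(G^*\le z-n^{-c})-n^{-c}\le\mathsf P(\Delta_n\le z)\le\mathsf P(G^*\le z+n^{-c})+n^{-c}. \tag{A.4}$$

The covariance $\rho$ has compact support, and $\rho(y)=1-y^2\|K'\|^2/(2\|K\|^2)+o(y^2)$. For such a process, $\mathsf P\{l_n(G^*-c_n)\le z\}\to\exp(-2e^{-z})$ by [3, Appendix A]. The first assertion now follows from (A.4). □

### A.2. Proof of Theorem 2

The first lemma is the optimal recovery duality of [11], in the form needed here.

**Lemma 2.** *Let $\zeta>0$. There is a compactly supported $g_0$ with $[g_0]_s\le1$, $\|g_0\|\le1$ and $g_0(0)\ge(1-\zeta)a_s$. There is also a kernel satisfying (A5) and (3.1).*

**Proof.** On each unit interval, $g$ and its first $d$ derivatives are bounded by $C([g]_s+\|g\|)$. So $a_s<\infty$. Multiplying a nearly extremal $g$ by a smooth cutoff of width $R$ increases $[g]_s$ by at most $o(1)$ as $R\to\infty$. Rescaling its height gives $g_0$.

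Let $a_s(R)$ be the supremum defining $a_s$, taken over functions on $[-R,R]$. By the Arzelà–Ascoli theorem, $a_s(R)\downarrow a_s$. We have $|g(0)|\le a_s(R)\max([g]_s,\|g\|)$. The Hahn–Banach theorem therefore gives $K\in L^2[-R,R]$ and $b\ge0$ such that

$$\Big|g(0)-\int Kg\Big|\le b[g]_s,\qquad b+\|K\|\le a_s(R).$$

In particular, $K$ has the moments required in (A5). Convolve it with a smooth compactly supported kernel that has the same moments and width $\delta$. This increases $b$ by $O(\delta^s)$ and changes $\|K\|$ by $o(1)$ as $\delta\to0$. □

Let $\nu$ be a strictly positive probability vector on a finite set $\mathcal J$ of *labels*. A *table* is a probability measure $R$ on $\mathcal J\times\mathbb R^{p+1}$ with first marginal $\nu$. Write $R_j$ for its conditional law given label $j$.

**Lemma 3.** *Let $D$ be a finite signed measure on $\mathbb R^{p+1}\times(\mathcal J\times\mathbb R^{p+1})^k$, symmetric in the last $k$ factors, such that $|D|$ has finite $q$th moments. If $k\ge1$, suppose that integrating out the last mark leaves a measure of the form $D'\otimes\nu$. Then*

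$$D=\int\delta_y\otimes R^{\otimes k}\,\pi(dy,dR)$$

*for a finite signed measure $\pi$ on pairs of a point and a table, with $\int\{|y|^q+\int|y'|^qR(dj,dy')\}\,d|\pi|<\infty$.*

**Proof.** The case $k=0$ is trivial. Let $R^0=\nu\otimes\delta_0$. For $o=(j,y')$, put $F_o=R^0+\delta_{(j,y')}-\delta_{(j,0)}$.

Apply the linear map $\delta_o\mapsto F_o$ in the last factor of $D$. It adds $D'\otimes R^0$ and, by hypothesis, subtracts the same measure. So it leaves $D$ unchanged, and by symmetry this holds in each of the $k$ factors. Hence

$$D=\int\delta_y\otimes F_{o_1}\otimes\dots\otimes F_{o_k}\,D(dy,do_1,\dots,do_k).$$

We may symmetrize the product of the $F_{o_l}$. By polarization, its symmetrization equals

$$\frac1{k!}\sum_{\emptyset\ne E\subset\{1,\dots,k\}}(-1)^{k-|E|}|E|^kF_E^{\otimes k},\qquad F_E=|E|^{-1}\sum_{l\in E}F_{o_l}.$$

The measure $R^0+x(F_E-R^0)$ is a table for $0\le x\le\min_j\nu_j$. Its $k$th tensor power is a polynomial in $x$ of degree at most $k$. Lagrange extrapolation to $x=1$ therefore writes $F_E^{\otimes k}$ as a linear combination of $k+1$ tensor powers of tables, with coefficients depending only on $k$ and $\nu$.

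This defines $\pi$. The marks of each table lie among $0$ and the marks of $o_1,\dots,o_k$, which gives the moment bound. □

We now prove the theorem. Write $\sigma_*=\sigma_*(t_0)>0$ and $k=m-1$, and fix a small $\zeta>0$. Small constants $\mu,\lambda,\delta$ will be chosen in that order, before $n\to\infty$.

*Step 1: the least favorable score.* Work under $\mathsf E_{t_0}$ with $(\beta,P)=(0,P_0)$, so that $Y_j=\varepsilon_j$. Let $g$ be the residual of $Z_{t_0}$ after projection on $\bar{\mathcal A}$, divided by $\sigma_*^2$. Then $g$ is symmetric in the other visits and

$$\mathsf Eg=0,\qquad \mathsf EgZ_{t_0}=1,\qquad \mathsf Eg^2=\sigma_*^{-2}.$$

For $0\le r\le k$, define a signed measure by $D_r(\varphi)=\mathsf E\{g\,\varphi(W_0,O_1,\dots,O_r)\mid\kappa=k\}$. Orthogonality to $\bar{\mathcal A}$ has three consequences.

- **(a)** If $\mathsf P(\kappa=r)>0$, then $D_r$ has density $g$ with respect to the law of the record given $\kappa=r$. Use (2.3) with $\psi=1\{\kappa=r\}$ and with $\psi=1\{\kappa=k\}$.
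- **(b)** If $k\ge1$, integrating out the last mark of $D_k$ leaves $D_{k-1}\otimes f(v)\,dv$. Use (2.3) with $r=k-1$ and $\psi=1\{\kappa=k\}\psi_0(S_k)$.
- **(c)** Integrating out $W_0$ in $D_k$ leaves zero. Use (2.2) and $\mathsf Eg=0$.

*Step 2: replacing times by labels.* Let $1/\mu$ be an integer, and let $\chi_j(v)=(1-|v/\mu-j|)_+$ for $j=0,\dots,1/\mu$. Give a visit at time $v$ the label $j$ with probability $\chi_j(v)$, and put $\nu_j=\int\chi_jf$. Given $Q$, the pairs of label and mark are i.i.d. from the table

$$\bar Q(\{j\}\times\cdot)=\int\chi_j(v)Q_v(\cdot)f(v)\,dv.$$

Replacing times by labels turns the law of the record given $\kappa=r$ into $\bar P_r=\mathsf E(Q_{t_0}\otimes\bar Q^{\otimes r})$. It turns $D_r$ into a signed measure $\bar D_r$. By (a) and Jensen's inequality, summing over the support of $\kappa$,

$$\sum_r\mathsf P(\kappa=r)\int(d\bar D_r/d\bar P_r)^2\,d\bar P_r\le\sigma_*^{-2}. \tag{A.5}$$

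Lemma 3 applies to $\bar D_k$, by (b), the Cauchy–Schwarz inequality and the moments of order $2q$. By (c), the resulting $\pi$ satisfies $\int R^{\otimes k}d\pi=0$. Taking marginals, we obtain

$$\bar D_r=\int(\delta_y-\delta_0)\otimes R^{\otimes r}\,d\pi,\qquad 0\le r\le k. \tag{A.6}$$

Let $\pi_0$ be the total mass of $|\pi|$, and let $\varsigma=d\pi/d|\pi|\in\{-1,1\}$.

*Step 3: a family of processes.* Let $I_\delta=[t_0-\delta,t_0+\delta]$. Let $\chi$ be Lipschitz with values in $[0,1]$, equal to one on $I_\delta$ and zero off $I_{2\delta}$. For a probability measure $Q^\circ$ and a table $R$, put

$$\mathcal K_t[Q^\circ,R]=\chi(t)Q^\circ+\{1-\chi(t)\}\sum_j\chi_j(t)R_j.$$

Let $C_0=2\pi_0/\lambda$, and let $\theta$ be a function supported in $I_\delta$ with $|\theta|\le1/C_0$. Generate the subject-specific laws of the observed pair $(X,Y)$ as follows.

1. With probability $1-2\lambda$, draw $Q$ from $P_0$ and use $\mathcal K_t[Q_{t_0},\bar Q]$.
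2. With probability $\lambda$, draw $(y,R)$ from $|\pi|/\pi_0$ and use
$$\mathcal K_t[(\delta_y+\delta_0)/2,R]+\theta(t)(\pi_0/\lambda)\,\varsigma\,(\delta_y-\delta_0).$$
3. With probability $\lambda$, proceed as in case 2 with $\theta=0$, and reverse the signs of all responses.

These are probability measures. When $\theta=0$, we have $\mathsf E_tX_0Y_0=0$ for all $t$, since case 1 mixes marginals of $P_0$ and cases 2 and 3 cancel. On $I_\delta$, the matrix $\mathsf E_tX_0X_0^T$ then equals a constant $\Sigma_\lambda$, which tends to $\Sigma(t_0)$ as $\lambda\to0$.

By (A.6), a general $\theta$ adds $\theta(t)D_0$ to the marginal law at $t$. So (1.1) holds with $\beta(t)=\Psi\{\theta(t)\}$, where

$$\Psi(x)=x\{\Sigma_\lambda+xD_0(XX^T)\}^{-1}D_0(XY).$$

The function $\Psi$ is smooth near zero. As $\lambda\to0$, $\Psi'(0)$ tends to $u=\mathsf E\{g\,\Sigma(t_0)^{-1}X_0\varepsilon_0\}$, whose first coordinate is one.

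Define $h$ by

$$\frac{Nf(t_0)L^2h^{2s+1}}{\sigma_*^2}=(1-3\zeta)\frac{2\log n}{2s+1}. \tag{A.7}$$

With $g_0$ from Lemma 2, consider the functions

$$b_\vartheta(t)=Lh^s\sum_{a=1}^{n_h}\vartheta_a\,g_0\{(t-v_a)/h\},\qquad \vartheta\in\{-1,1\}^{n_h}.$$

The bumps are supported in $I\cap I_\delta$, their centers $v_a$ are $Ch$ apart, and $n_h\asymp1/h$. Choose $C$ so that the gaps between supports exceed $h(2\sup|g_0^{(d)}|)^{1/(s-d)}$. Then $[b_\vartheta]_s\le L$.

Take $\theta=\Psi_1^{-1}\circ b_\vartheta$, so that $\beta_1=b_\vartheta$. Then $\sup|\beta|\to0$. Expanding $\Psi\circ\Psi_1^{-1}$ at zero gives $[\beta]_s\le L|\Psi'(0)|/\Psi_1'(0)+o(1)\le2L|u|$. So $\beta\in\mathcal B$ for large $n$ if $\Lambda>2L|u|$.

We check that the law of the marks $(X,Y-X^T\beta)$ lies in $\mathcal N_n(P_0,\eta)$.

- If $P_0$ satisfies (A2) with constant $\Lambda_0$, the new law satisfies it with $3\Lambda_0$ for small $\lambda$ and large $n$. This uses the moment bound of Lemma 3.
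- Condition (A3) holds for large $n$, because $\chi,\chi_j,\theta$ and $\beta$ have $\varrho$-Hölder constants bounded in $n$.
- In case 1, the joint law of the observed pairs at $\mathbf t$ is a mixture of laws $P_{0,\mathbf t'}$ with $\max_j|t_j'-t_j|\le2\mu+2\delta$. So the distance to $P_0$ is at most $C(\mu+\delta)^\varrho+4\lambda+o(1)$, which can be made less than $\eta$.

The same mixture description, with uniform continuity away from the diagonals, proves the total variation remark after Theorem 2.

*Step 4: splitting the likelihood.* Give $\vartheta$ the uniform prior. Reveal to the statistician the labels of all visits outside $I_{2\delta}$. For each subject with at least two visits in $I_{2\delta}$, also reveal its case and its draw of $Q$ or $(y,R)$. Let $\mathcal F$ be generated by these variables and all visit times. Its law does not depend on $\vartheta$.

Block $a$ consists of the following items: the whole record of each subject whose only visit in $I_{2\delta}$ lies in the support of bump $a$, and each single measurement in that support from a subject with several visits in $I_{2\delta}$. Given $\mathcal F$, all items and the remaining data are independent. The law of block $a$ depends only on $\vartheta_a$, and that of the remaining data does not depend on $\vartheta$.

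Relative to $\theta=0$, an item at time $t$ has likelihood ratio $1+\theta(t)\xi$. Here $\xi$ is centered under $\theta=0$, and $|\xi|\le C_0$ because the perturbation in case 2 is bounded by $C_0|\theta|$ times the unperturbed measure. Let $\iota$ be the variance of $\xi$ given $\mathcal F$, under $\theta=0$.

Consider a whole record with $r$ other visits. Given its labels, its unperturbed law dominates $(1-2\lambda)$ times the corresponding conditional law of $\bar P_r$. By (A.6), its perturbation is $\theta(t)$ times the corresponding section of $\bar D_r$, divided by the $\nu^{\otimes r}$-probability of the labels. Hence (A.5) shows that the expectation of $\iota$ for a visit at $t\in I_\delta$ is at most

$$\frac{\sigma_*^{-2}}{1-2\lambda}+4\delta mC_0^2\sup f.$$

The second term accounts for the event that another visit falls in $I_{2\delta}$.

We have $\theta^2=\{1+o(1)\}b_\vartheta^2/\Psi_1'(0)^2$, and $b_\vartheta^2$ does not depend on $\vartheta$. For small $\lambda$ and then small $\delta$, the expectation of $\sum\theta^2\iota$ over a block is therefore at most $1+\zeta$ times (A.7). Each subject contributes $O(h^{2s})$ to this sum. By Bernstein's inequality, with probability tending to one,

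$$\sum_{\text{block }a}\theta^2\iota\le V_n:=(1-\zeta)\frac{2\log n}{2s+1}\quad\text{for all }a\text{ and both values of }\vartheta_a. \tag{A.8}$$

*Step 5: some sign is missed.* We finish with the sign-recovery argument of [15]. Condition on $\mathcal F$ and assume (A.8). Let $\mathcal L_\pm$ be the likelihood ratios of block $a$ for $\vartheta_a=\pm1$, relative to $\theta=0$. Since $\sup|\theta\xi|\to0$,

$$\log\mathcal L_\pm\ge\sum\theta\xi-\{1/2+o(1)\}\sum\theta^2\xi^2.$$

Under $\theta=0$, the first sum has mean zero and variance at most $V_n$. The second has mean at most $V_n$ and variance $o(1)$. By Chebyshev's inequality, with probability at least $1/2$ both logarithms exceed $-\{1/2+o(1)\}V_n$. The Bayes error for $\vartheta_a$ is thus

$$\tfrac12\mathsf E_{\theta=0}\{\min(\mathcal L_+,\mathcal L_-)\mid\mathcal F\}\ge n^{-(1-\zeta)/(2s+1)+o(1)},$$

uniformly in $a$. There are $n_h=n^{1/(2s+1)+o(1)}$ independent blocks with independent signs. So the Bayes probability of recovering all signs tends to zero.

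By (A.7),

$$|\beta_1(v_a)|\ge(1-\zeta)(1-3\zeta)^{s/(2s+1)}r_nw_*(t_0).$$

This exceeds $r_n\sup_{I\cap I_\delta}w$ for small $\zeta$ and $\delta$. On the event in the theorem, the midpoint of the band therefore recovers every sign. The prior average of the probability of that event tends to zero, and so does its infimum. □

### A.3. Proof of Theorem 3

(i) Since $q>4+2/s$, the bandwidths in $\mathcal H$ satisfy (A5) uniformly. For large $n$ there are at most $\log^2n$ of them. Rice's formula [16, Chapter 7] gives $\mathsf P(G^*>z)\le Ch^{-1}e^{-z^2/2}$. By (A.4) and the bound $|\beta_{1,h}-\beta_1|\le b_KLh^s$, each band (3.2) fails with probability $O(\log^{-3}n)$. Hence all of them cover $\beta_1$ simultaneously with probability tending to one.

(ii) Define a positive continuous function $\bar\sigma$ by requiring that (1.2), with $\bar\sigma$ in place of $\sigma_*$, equal $r_nw$. Then $\bar\sigma>\sigma_*$ on $I$. For each $(t,\beta)\in I\times\mathcal B$, some finitely supported $\gamma$ satisfies

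$$\mathsf E_t\Big(Z_t-\sum_l\gamma_lU_l\Big)^2<\bar\sigma^2(t)\quad\text{under }(\beta,P_0).$$

Among laws satisfying (A2), the left side is jointly continuous at $(t,\beta,P_0)$, for the uniform norm on $\beta$ and the distance defining $\mathcal N_n$. Indeed, the law of the record converges weakly, the centering constants converge, and $q>4$ gives uniform integrability.

The set $I\times\mathcal B$ is compact. So there are $\eta,\delta>0$ and finitely many vectors $\gamma$ such that, for all $t\in I$, $\beta\in\mathcal B$ and $P\in\mathcal N_n(P_0,\eta)$, one of them gives a value at most $(1-2\delta)\bar\sigma^2(t)$. By the definition of $\gamma_n$, we get $\sigma_n^2\le(1-\delta)\bar\sigma^2$ uniformly for large $n$.

At each $t$, take the $h\in\mathcal H$ closest to the solution of

$$L^2h^{2s+1}=\frac{2\bar\sigma^2(t)\log n}{(2s+1)Nf(t)}.$$

Then $Lh^s=\{1+o(1)\}r_nw(t)/a_s$. With probability tending to one, (A.3) holds for all $h\in\mathcal H$. On that event the half-width of (3.2) is at most

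$$\{b_K+(1-\delta)^{1/2}\|K\|+o(1)\}\,r_nw(t)/a_s.$$

Inequality (3.1) completes the proof. □

### A.4. Proof of Proposition 1

The function $\mathcal C$ is continuous, by (A3) and $q>4$. It is the covariance function of the process $\mathsf E_t(Z_t\mid Q)$.

(i) For $U\in\mathcal A$, the variable $\mathsf E_t(U\mid Q,W_0)$ is a function of $Q$ alone. Jensen's inequality gives $\mathsf E_t(Z_t-U)^2\ge\tau^2(t)$.

For the upper bound, let $\psi\propto1/(V+\lambda)$ with $\lambda>0$ and $\mathsf E\psi=1$. Put $Z'=\mathsf E_t(Z_t\mid\kappa,O_1,\dots,O_\kappa)$. Both $(\psi-1)Z_t$ and $\psi Z'$ lie in $\bar{\mathcal A}$, so

$$\sigma_*^2(t)\le\mathsf E_t\{\psi^2(Z_t-Z')^2\}=\mathsf E(\psi^2V)\le1/\mathsf E\{1/(V+\lambda)\}.$$

Let $\lambda\downarrow0$, and note that $1/\mathsf E(1/V)\le\mathsf EV\le\sigma^2(t)$.

For the limit in $m$, predict $Z_t$ by the average of the other scores within distance $\delta$ of $t$, or by zero if there are none. As $m\to\infty$ and then $\delta\to0$, the mean squared error tends to $\sigma^2(t)-\mathcal C(t,t)=\tau^2(t)$.

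(ii) If $\mathcal C(t,t)=0$, then $\tau(t)=\sigma(t)$, and (i) gives $\sigma_*(t)=\sigma(t)$. If $\mathcal C(t,\cdot)$ is not identically zero, it is nonzero on an interval. Then $Z'\ne0$, and $\sigma_*^2(t)\le\mathsf EV<\sigma^2(t)$.

(iii) On $\{\kappa\ge1\}$ we have $V\le C|t-S_1|$. Hence $\mathsf E(1/V)=\infty$.

(iv) Here $\kappa\equiv1$. The terms (2.3) have closed span consisting of the functions of $(W_0,S_1)$ that integrate to zero in $S_1$. Minimizing first over (2.2) therefore gives

$$\sigma_*^2(t)=\inf\Big\{\int\langle\varphi_v,(1-T_v)\varphi_v\rangle f(v)\,dv:\int\varphi_vf(v)\,dv=Z_t\Big\}.$$

Add the penalty $\lambda\int\|\varphi_v\|^2f(v)\,dv$. The penalized infimum decreases to $\sigma_*^2(t)$ as $\lambda\downarrow0$. Its minimizer is $\varphi_v=(1+\lambda-T_v)^{-1}\varphi$, with $\varphi$ determined by the constraint. Substitution gives the formula.

(v) Put $x=e_1^T\Sigma^{-1}X$, so that $Z_t=x\varepsilon_0$ and $\mathsf Ex^2=(\Sigma^{-1})_{11}$. Predicting $Z_t$ by $x$ times the best linear predictor of $\varepsilon_0$ gives $V\le\mathsf Ex^2/(\Gamma^{-1})_{00}$. Now (4.1) follows from (i).

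For Gaussian errors, let $g=x\sum_j(\Gamma^{-1})_{0j}\varepsilon_j$. Given the times, the sum has covariance $1\{l=0\}$ with $\varepsilon_l$. Therefore $g$ has conditional mean zero given the other visits. Its conditional mean given $X,\varepsilon_0,\dots,\varepsilon_r$ and all the times is the same expression formed from visits $0,\dots,r$ alone. Hence $g$ is orthogonal to (2.2) and (2.3). By the Cauchy–Schwarz inequality,

$$\sigma_*^2(t)\ge\frac{(\mathsf E_tgZ_t)^2}{\mathsf E_tg^2}=\frac{\mathsf Ex^2}{\mathsf E(\Gamma^{-1})_{00}}.\qquad\square$$
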